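\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Sw}{\widehat{\mathcal{S}}}

\begin{document}

\title{Optimal maximum bias of shape estimators when the \\ sample size lies between the dimension and its square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $m$ arbitrary points are added to $n$ observations in $\R^q$ with known center, where $q\ll n\ll q^2$ and $m/(n+m)\to\epsilon\in(0,1/2)$. We show that at the normal model the smallest maximum bias of a consistent estimator of shape is asymptotically $q\{1/(n-m)-1/n\}^{1/2}$, in both the Riemannian and the Frobenius metric. In the Riemannian metric, this bound is attained at every elliptical distribution by an affine equivariant estimator based on a search over subsamples. In the Frobenius metric, it is attained for bounded shape matrices by a weighted spatial sign covariance matrix (SSCM), whose weights are found by semidefinite programming. Neither estimator uses $\epsilon$. On uncontaminated samples they coincide with Tyler's M-estimator and the SSCM respectively, with probability tending to one.
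\end{abstract}

\section{Introduction}

One outlier is enough to ruin the sample covariance matrix, and in dimension $q$ a fraction $1/q$ of outliers is enough to ruin a monotone M-estimator of scatter \cite{Maronna:1976, Tyler:1987}. Affine equivariant estimators which resist a fraction close to one half exist \cite{Davies:1987, Rousseeuw:1985}, but they are hard to compute. This accounts for much of the popularity of the spatial sign covariance matrix (SSCM) \cite{Locantore:1999, Visuri:2000}. Tyler and Yi \cite{Tyler-Yi:2020} embedded the SSCM in a class of penalized and hybrid M-estimators and showed that, for a fixed center and suitable tuning, these cannot break down. Further developments appear in \cite{Nikai:2026, TYN:2023}.

A breakdown point, though, records only where the maximum bias curve becomes infinite. It does not separate these estimators from each other, or from the constant estimator $I_q$, and the effect of tuning on robustness is left open in \cite{Tyler-Yi:2020}. Behind this lies a more basic question. How low can the curve itself be made by any useful estimator, and what must be given up in efficiency or in computation to get there?

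In this paper we answer the question for the finite sample maximum bias defined in \cite{Tyler-Yi:2020}, i.e.\ the largest distance by which $m$ added points can move an estimate based on $n$ good points. We assume that the center is known, that $q\ll n\ll q^2$, and that $m/(n+m)\to\epsilon\in(0,1/2)$. At the normal model, the optimal curve for estimators of shape is then
\begin{equation}\label{eq:curve}
q\sqrt{\frac{1}{n-m}-\frac1n}\ \sim\ \frac{q}{\sqrt n}\sqrt{\frac{\epsilon}{1-2\epsilon}} .
\end{equation}
This is also the Riemannian distance by which the sample covariance matrix moves when $m$ good points are deleted at random. For an optimal estimator, then, a worst-case outlier does as much damage as a missing observation.

No consistent estimator improves on \eqref{eq:curve}, however it is penalized or tuned. In the Riemannian metric, an affine equivariant modification of Tyler's M-estimator attains \eqref{eq:curve} at all elliptical distributions, although it requires a search over subsamples. In the Frobenius metric, and for shape matrices with bounded eigenvalues, a weighted SSCM attains it in polynomial time. Each of these does so for all $\epsilon$ at once, and with probability tending to one leaves the estimate unchanged when there are no outliers. By comparison, the Frobenius maximum bias of the SSCM itself is larger by a factor of order $\sqrt n$.

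The theory of minimax bias goes back to Huber \cite{Huber:1964}. General lower bounds are given in \cite{He-Simpson:1993}, and bias-robust scatter estimators in \cite{Maronna:1992}. That theory concerns the limit $n\to\infty$ with $q$ fixed, in which a term of order $q/\sqrt n$ vanishes. In high dimensions, rates for the estimation error under contamination are obtained in \cite{Chen-Gao-Ren:2018, DKKLMS:2019, Lai:2016, Ozminkowski:2026}, and by means of spatial signs in \cite{Novikov:2025}. The criterion closest to ours is that of Iverson et al.\ \cite{Iverson:2026}, who study the finite sample maximum bias under replacement contamination and call it the empirical sensitivity. For accurate estimators of a normal mean in $\R^d$, they give a lower bound of order $\epsilon+(\epsilon d/n)^{1/2}$. These high-dimensional results concern rates, whereas \eqref{eq:curve} includes the constant.

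Both of our upper bounds rest on a finite sample inequality for weighted means, Theorem \ref{Thrm:center}. If the good points have sample covariance matrix at most $s^2I$, it locates their mean to within $s\{\epsilon/(1-2\epsilon)\}^{1/2}$ in any dimension, and this cannot be improved even on the line. Twice this bound follows from \cite{Zhu:2020}, and its order is attained in polynomial time in \cite{Chen:2025}. Under replacement contamination, by contrast, the optimal constant is known to increase with the dimension \cite{Gupta:2024}.

Section \ref{Sec:Prelim} sets up the maximum bias and collects some facts on spatial signs. The lower bound is proved in section \ref{Sec:lower}. The weighted SSCM is introduced in section \ref{Sec:weighted} and the affine equivariant estimator in section \ref{Sec:affine}. Section \ref{Sec:conclude} discusses what remains open.

\section{Preliminary concepts}\label{Sec:Prelim}

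\subsection{Maximum bias due to contamination}\label{Sec:bias}

Throughout, the data is centered at a known point and observations equal to zero are discarded. A statistic is a measurable function of the unordered data set, specified for each sample size and dimension. Let $X=\{x_1,\ldots,x_n\}$ and $\epsilon_m=m/(n+m)$. Following \cite{Donoho-Huber:1983, Tyler-Yi:2020}, the maximum bias of a statistic $T$ at $X$ is
\[
b(\epsilon_m;X)=\sup_{Y}B\{T(X),T(X\cup Y)\}.
\]
The supremum is over all sets $Y$ of $m$ points, and it is infinite if $T$ fails to exist. Note that $Y$ may depend on $X$.

We are concerned with shape, i.e.\ with scatter up to a scalar multiple, and we use two bias functions. The Riemannian one is $B_R(V_1,V_2)=\|\log(V_1^{-1/2}V_2V_1^{-1/2})\|_F$, computed after both matrices are scaled to have determinant one. The Frobenius one is $B_F(V_1,V_2)=\|V_1-V_2\|_F$, computed after both are scaled to have trace $q$. The corresponding maximum biases are denoted by $b_R$ and $b_F$. For $0\le m<n$, put
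\[
r(n,m)=\left(\frac1{n-m}-\frac1n\right)^{1/2}.
\]
Unless stated otherwise, limits are taken along a sequence for which
\begin{equation}\label{eq:regime}
n/q\to\infty,\qquad n/q^2\to0,\qquad \epsilon_m\to\epsilon\in(0,1/2).
\end{equation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|H\|_4=\|H^{\tran}H\|_F^{1/2}$. Recall that $\|H_1H_2\|_F\le\|H_1\|_4\|H_2\|_4$. The traceless part $H^\circ=H-q^{-1}\tr(H)I_q$ satisfies $\|H^\circ\|_F\le\|H\|_F$ and $\|H^\circ\|_4\le2\|H\|_4$. Matrix inequalities are in the positive semidefinite order, and matrix remainders $O_P(\cdot)$ and $o_P(\cdot)$ are in the Frobenius norm. The standard probability inequalities used below can be found in \cite{Vershynin:2018}.

\subsection{Spatial signs}\label{Sec:signs}

Let $S(x)=x/\|x\|$ and $\theta_i=S(x_i)$. The SSCM is $\mathcal S_n(X)=n^{-1}\sum_i\theta_i\theta_i^{\tran}$. Tyler's M-estimator \cite{Tyler:1987} is the matrix $V_X>0$ of determinant one for which the standardized signs $u_i=S(V_X^{-1/2}x_i)$ satisfy $\sum_iu_iu_i^{\tran}=(n/q)I_q$.

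By an elliptical sample with shape $\Sigma>0$ we mean a random sample from an elliptical distribution centered at zero, with no mass at zero. Its signs have the same distribution as those of a $N(0,\Sigma)$ sample, and $V_X$ exists and is unique almost surely when $n>q$. Lau and Ramachandran \cite{Lau:2025} show that when $n/q\to\infty$, a suitable multiple $V$ of $V_X$ satisfies
\begin{equation}\label{eq:LR}
\|\Sigma^{-1/2}V\Sigma^{-1/2}-I_q\|=O_P(\sqrt{q/n}).
\end{equation}

Suppose $\tr(\Sigma)=q$ and $\|\Sigma\|$ is bounded. In a normal sample all of the ratios $\|x_i\|^2/q$ tend to one, and so $\|q\mathcal S_n(X)-\Sigma\|\to0$ in probability under \eqref{eq:regime}. Adding $m$ identical outliers produces an eigenvalue of at least $q\epsilon_m$. Hence the SSCM has $b_F$ of order $q$. The same is true for the hybrid M-estimators $\widehat V_1$ of \cite{Tyler-Yi:2020} with weight function $u(s)=\kappa_0/s$ and fixed $\kappa_0<1$. By Theorem 3.1 of that paper, when scaled to have trace one they lie between $1-\kappa_0$ and $(1-\kappa_0)^{-1}$ times the SSCM.

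Our estimators exploit the fact that, in an uncontaminated sample, the centered matrices $\theta_i\theta_i^{\tran}$ are nearly orthonormal.

\begin{lemma}\label{Lem:gram}
Let $X$ be an elliptical sample with $\tr(\Sigma)=q$ and $\|\Sigma\|\le K$, where $K$ is fixed, $n\to\infty$ and $n/q^2\to0$. Put $U_0(c)=\sum_ic_i(\theta_i\theta_i^{\tran}-E\theta_i\theta_i^{\tran})$. With probability tending to one, uniformly in $\Sigma$,
\begin{itemize}
\item[i)] $\|U_0(c)\|_F^2\le\{1+(n/q^2)^{1/4}\}\|c\|^2$ for all $c\in\R^n$;
\item[ii)] if also $\Sigma=I_q$ and $n\ge q$, then $\|U_0(c)\|_4\le C(n^{1/2}q^{-1/4}+n/q)$ for all $c\in[-1,1]^n$, where $C$ is an absolute constant.
\end{itemize}
\end{lemma}

\noindent\emph{Proof:}
Take $x_i\sim N(0,\Sigma)$. For (i) we use the following case of the restricted isometry theorem of \cite{ALPT:2011}, which is applied to outer products in a similar way in \cite{Fengler:2019}. Let $\xi_1,\ldots,\xi_n$ be independent centered vectors in $\R^d$, $n\le d$, with $|\|\xi_i\|^2-1|<\zeta<1$. Suppose the variables $\sqrt d\langle\xi_i,y\rangle$, $\|y\|=1$, have subexponential norms bounded by a constant. Then, with probability tending to one as $n\to\infty$, the Gram matrix of the $\xi_i$ is within $C(n/d)^{1/2}\log(ed/n)+\zeta$ of $I_n$ in operator norm, where $C$ depends only on that constant.

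Let $\xi_i=\theta_i\theta_i^{\tran}-E\theta_i\theta_i^{\tran}$ and $d=q(q+1)/2$. Since $P(\|x_i\|^2<q/2)\le 2e^{-q/C}$, we have $\|E\theta_i\theta_i^{\tran}\|\le C/q$, and so $|\|\xi_i\|_F^2-1|\le C/q$. For symmetric $H$ with $\|H\|_F=1$, put $H_0=H-q^{-1}\tr(H\Sigma)I_q$. Then $\tr(H_0\Sigma)=0$ and $\|H_0\|_F\le1+K$. By the Hanson--Wright inequality,
\[
P(q|\theta_i^{\tran}H_0\theta_i|>t)\le P(|x_i^{\tran}H_0x_i|>t/2)+2e^{-q/C}\le Ce^{-t/C}+2e^{-q/C}.
\]
The left side vanishes for $t>(1+K)q$, and so the subexponential condition holds. The resulting error is $o\{(n/q^2)^{1/4}\}$, which gives (i).

For (ii), let $\Phi(c)=\|\sum_ic_i(x_ix_i^{\tran}-I_q)\|_4$. Let $\mathcal K$ be the set of $q\times n$ data matrices with operator norm at most $3\sqrt n$, so that $P(\mathcal K)\to1$. Fix $c\in\{-1,1\}^n$. The usual operator norm bound for Wishart matrices shows that the event $\mathcal K\cap\{\Phi(c)\le Cq^{1/4}\sqrt{nq}\}$ has probability at least $1/2$. By Gaussian concentration, the data matrix lies within Frobenius distance $2\sqrt n$ of this event, except with probability $e^{-2n}$. On $\mathcal K$, $\Phi(c)$ is a $6\sqrt n$-Lipschitz function of the data matrix. A union bound over the $2^n$ sign vectors and convexity in $c$ therefore give $\Phi(c)\le Cq^{3/4}n^{1/2}+12n$ on all of $[-1,1]^n$, with probability tending to one. Finally, $U_0(c)=\{\sum_ic_i\|x_i\|^{-2}(x_ix_i^{\tran}-I_q)\}^\circ$, and $\min_i\|x_i\|^2\ge q/2$ with probability tending to one.
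\hfill$\square$

\section{A lower bound for the maximum bias}\label{Sec:lower}

A constant estimator has no bias at all, and so some condition on $T$ is needed. Let $\mathcal V=\{\Sigma:I_q/2\le\Sigma\le2I_q\}$, and let $P_\Sigma$ refer to a $N(0,\Sigma)$ sample of size $n$. We call $T$ \emph{consistent} if $B\{T(X),\Sigma\}^2/q\to0$ in $P_\Sigma$-probability, uniformly over $\mathcal V$. No rate is required. For the constant $I_q$ this ratio is already bounded. Both the SSCM and Tyler's M-estimator are consistent under \eqref{eq:regime}.

\begin{theorem}\label{Thrm:lower}
Assume \eqref{eq:regime}, and let $\alpha<1$.
\begin{itemize}
\item[i)] For either bias function, every consistent statistic satisfies
\[
\liminf\ \sup_{\Sigma\in\mathcal V}P_\Sigma\{b(\epsilon_m;X)>\alpha\,q\,r(n,m)\}\ge1/2 .
\]
\item[ii)] Every affine equivariant statistic, consistent or not, satisfies
\[
\liminf P_{\Sigma}\{b_R(\epsilon_m;X)>\alpha\,q\,r(n,m)\}>0,
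\]
where the probability does not depend on $\Sigma$.
\end{itemize}
\end{theorem}

As in the classical arguments of \cite{Davies:1987, Huber:1964}, the proof produces one data set which is a contamination of two different good samples. Here the two samples share $n-m$ points, and their remaining points pull the covariance matrix in opposite directions.

\medskip\noindent\emph{Proof:}
Put $k=n-m$ and $\sigma=q/\sqrt n$, so that $\sigma\to\infty$. For (i), choose $\beta\to0$ with $\beta\ge\sqrt{q/n}$ such that $B\{T(X),\Sigma\}\le\beta\sqrt q$ with probability tending to one, uniformly over $\mathcal V$. Let $\nu=\lceil q/\beta\rceil$. Then $\nu/q\to\infty$ and $\nu/n\to0$.

We first couple two Wishart matrices. Let $\mathcal W_t$ be the distribution of the second moment matrix of $t$ standard normal vectors. By the Bartlett decomposition, this is the distribution of $(\Delta+\Gamma)(\Delta+\Gamma)^{\tran}$. Here $\Delta$ is diagonal with $t\Delta_{ii}^2\sim\chi^2_{t-i+1}$, $\Gamma$ is strictly lower triangular with $N(0,1/t)$ entries, and all entries are independent. Changing the sign of $\Gamma$ gives a second matrix with the same distribution. If $t$ is of order $n$, then $\|\Gamma\|=O_P(\sqrt{q/n})$ and $E\|\Delta^2-I_q\|_F^2=O(q/n+q^3/n^2)=O(q^3/n^2)$. The two matrices are therefore
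\begin{equation}\label{eq:pair}
I_q\pm(\Gamma+\Gamma^{\tran})+O_P(q^{3/2}/n).
\end{equation}

Give $\Sigma$ the prior distribution $\Sigma^{-1}\sim\mathcal W_\nu$, under which $\|\Sigma-I_q\|=O_P(\sqrt{q/\nu})$. Let $X_0$ consist of $k$ observations from the resulting mixture of normal samples, with second moment matrix $\Sh_0$. Put $\Psi=(\nu I_q+k\Sh_0)/(\nu+k)$. The posterior distribution of $\Sigma$ is that of $\Psi^{1/2}\Omega^{-1}\Psi^{1/2}$ with $\Omega\sim\mathcal W_{\nu+k}$. Also,
\[
\|\Psi-I_q\|=o_P(1),\qquad \Psi-\Sh_0=\frac{\nu}{\nu+k}(I_q-\Sh_0)=O_P(q\sqrt\nu/n).
\]
Independently of $X_0$ and of each other, take coupled pairs $(\Omega_1,\Omega_2)$ with $t=\nu+k$ and $(\Omega_1',\Omega_2')$ with $t=m$. For $s=1,2$, draw $m$ standard normal vectors conditionally on their second moment matrix being $\Omega_s'$, and multiply them by $\Psi^{1/2}\Omega_s^{-1/2}$ to obtain a set $Y_s$. Let $X_s=X_0\cup Y_s$ and $\Sigma_s=\Psi^{1/2}\Omega_s^{-1}\Psi^{1/2}$. For each $s$, the matrix $\Sigma_s$ has the prior distribution, and given $\Sigma_s$ the set $X_s$ is exactly a $N(0,\Sigma_s)$ sample of size $n$. Since $X_1\cup Y_2=X_2\cup Y_1$,
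\begin{equation}\label{eq:two}
b(\epsilon_m;X_1)+b(\epsilon_m;X_2)\ge B\{T(X_1),T(X_2)\}.
\end{equation}

Let $\Sh_s$ be the second moment matrix of $X_s$, and put $D_s=\Sh_s-\Sh_0$. The four Wishart matrices are within $O_P(\sqrt{q/n})$ of $I_q$ in operator norm, and so
\begin{align*}
D_s&=\frac mn\left(\Psi^{1/2}\Omega_s^{-1/2}\Omega_s'\Omega_s^{-1/2}\Psi^{1/2}-\Sh_0\right)\\
&=\frac mn\Psi^{1/2}(\Omega_s'-\Omega_s)\Psi^{1/2}+O_P(q\sqrt\nu/n).
\end{align*}
Note that $(m/n)^2(1/m+1/k)=r(n,m)^2$. From \eqref{eq:pair} and the law of large numbers we then obtain
\begin{equation}\label{eq:D}
D_1+D_2=O_P(q\sqrt\nu/n)=o_P(\sigma),\qquad \|D_1\|_F=q\,r(n,m)\{1+o_P(1)\}.
\end{equation}

Next, $D_s$ is nearly orthogonal to any matrix $R$ computed from the unordered set $X_s$. Given this set and $\Sigma_s$, the subset $X_0$ is a simple random sample from it. Hence $\langle R,D_s\rangle$ has conditional mean zero and conditional variance at most
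\[
\frac1{kn}\sum_{x\in X_s}\langle R,xx^{\tran}-\Sigma_s\rangle^2\le\frac{\|R\|_F^2\,\|G\|_F}{kn},
\]
where $G$ is the Gram matrix of the $n$ matrices $xx^{\tran}-\Sigma_s$. For $\Sigma_s\in\mathcal V$, the diagonal and off-diagonal entries of $G$ have second moments $O(q^4)$ and $O(q^2)$ respectively. Thus $\|G\|_F=O_P(q^2\sqrt n)$, and
\begin{equation}\label{eq:orth}
\langle R,D_s\rangle=\|R\|_F\,O_P(\sigma n^{-1/4}).
\end{equation}
The choice $R=I_q/\sqrt q$ shows that $D_s^\circ=D_s+o_P(\sigma)$.

Now define $\phi(V)=qV/\tr(V)$ when $B=B_F$, and $\phi(V)=(\log V)^\circ$ when $B=B_R$. In both cases $B(V_1,V_2)\ge\|\phi(V_1)-\phi(V_2)\|_F$; for $B_R$ this is Theorem 6.1.4 of \cite{Bhatia:2007}. In both cases the derivative of $\phi$ at $V$, as an operator for the Frobenius norm, tends to the map $H\mapsto H^\circ$ as $\|V-I_q\|\to0$, uniformly in $q$. It follows that $\phi(\Sh_1)-\phi(\Sh_2)=2D_1+o_P(\sigma)$ and $\phi(\Sh_s)-\phi(\Sigma_s)=O_P(\sigma)$.

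The matrix $R_s=\phi\{T(X_s)\}-\phi(\Sh_s)$ is a function of the unordered set $X_s$, and $R_s=O_P(\beta\sqrt q)$ by consistency. We have
\begin{align*}
\langle\phi\{T(X_1)\}-\phi\{T(X_2)\},D_1\rangle={}&2\|D_1\|_F^2+o_P(\sigma^2)\\
&+\langle R_1,D_1\rangle+\langle R_2,D_2\rangle-\langle R_2,D_1+D_2\rangle .
\end{align*}
By \eqref{eq:orth}, the first two terms on the second line are $O_P(\sigma^{3/2})$. By \eqref{eq:D}, the third is $O_P(\beta^{1/2}\sigma^2)$. All three are $o_P(\sigma^2)$, and so the right side of \eqref{eq:two} is at least $2q\,r(n,m)\{1-o_P(1)\}$. The two terms on its left side have the same distribution. Hence each exceeds $\alpha q\,r(n,m)$ with probability at least $1/2-o(1)$. Since the prior probability of $\mathcal V$ tends to one, (i) follows.

For (ii), take $\Sigma=I_q$ and suppose the probability tends to zero along a subsequence. Starting from $X$, repeatedly replace the $m$ oldest observations by $m$ new ones. After $\lceil n/m\rceil$ steps, a bounded number, we reach a sample $X'$ independent of $X$. Inequality \eqref{eq:two} applies at each step, and so for some constant $C$ we have $\|\phi\{T(X)\}-\phi\{T(X')\}\|_F\le C\sigma$ with probability tending to one. By independence, there is a non-random traceless matrix $H$ such that $\|\phi\{T(X)\}-H\|_F\le C\sigma$ with probability tending to one.

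For any orthogonal $Q$, equivariance shows that this probability is unchanged when $H$ is replaced by $QHQ^{\tran}$. Once it exceeds $1/2$, we get $\|H-QHQ^{\tran}\|_F\le2C\sigma$, and averaging over $Q$ gives $\|H\|_F\le2C\sigma$. Thus $B_R\{T(X),I_q\}=O_P(\sigma)=o_P(\sqrt q)$. By equivariance $T$ is consistent along the subsequence, which contradicts (i).
\hfill$\square$

\section{A weighted spatial sign covariance matrix}\label{Sec:weighted}

We first consider arbitrary points $w_1,\ldots,w_N$ in a Euclidean space, arranged as the columns of $W$. For $A\subset\{1,\ldots,N\}$, let $\bar w_A$ be the mean of the points in $A$, and let $\lambda(A)$ be the largest eigenvalue of $\sum_{i\in A}(w_i-\bar w_A)(w_i-\bar w_A)^{\tran}$. Given a level $\kappa>0$, any majority $A$ with $\lambda(A)\le\kappa$ could be the good data. This eigenvalue criterion, and its application to outer products, come from \cite{DKKLMS:2019, Lai:2016}. We look for one point which is close to the means of all such subsets.

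To avoid a search over subsets, we relax the indicator vector $1_A$. For an integer $N/2<k\le N$, call a triple $(k,p,M)$ \emph{feasible} if the vector $p\in\R^N$ and the symmetric matrix $M$ satisfy
\begin{equation}\label{eq:feas}
\begin{gathered}
M\ge pp^{\tran},\qquad M_{ii}=p_i,\qquad 1^{\tran}p=k,\qquad M1=kp,\\
W\{\diag(p)-M/k\}W^{\tran}\le\kappa I .
\end{gathered}
\end{equation}
The feasible set is compact, has $0\le p_i\le1$, and is unchanged when the points are translated. Write $r_k=r(k,N-k)$ and
\[
d(z;k,M)=k^{-2}\,\tr\{(W-z1^{\tran})M(W-z1^{\tran})^{\tran}\}.
\]
As a function of $z$, this equals $\|z-Wp/k\|^2$ plus a constant. If $|A|=k$ and $\lambda(A)\le\kappa$, then $(k,1_A,1_A1_A^{\tran})$ is feasible, and for this triple $d=\|z-\bar w_A\|^2$. Define $\widehat w$ to be the unique minimizer of the strictly convex function
\begin{equation}\label{eq:F}
F(z)=\max\{d(z;k,M)-\kappa r_k^2\ :\ (k,p,M)\text{ is feasible}\}.
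\end{equation}
If no triple is feasible, let $\widehat w$ be the ordinary mean. Relaxed centers of this kind are used for bounded error regression in \cite{Eldar:2008}.

\begin{theorem}\label{Thrm:center}
The point $\widehat w$ is a weighted mean of $w_1,\ldots,w_N$, with weights in $[0,2/N]$. For every $A$ with $|A|>N/2$ and $\lambda(A)\le\kappa$,
\begin{equation}\label{eq:center}
\|\widehat w-\bar w_A\|^2\le\kappa\left(\frac1{2|A|-N}-\frac1{|A|}\right).
\end{equation}
\end{theorem}

\noindent\emph{Proof:}
We may assume that some triple is feasible. Zero is a subgradient of $F$ at $\widehat w$. Hence there is a distribution on finitely many triples, each attaining the maximum in $F(\widehat w)$, such that $\widehat w=E(Wp/k)$. This gives the first statement. For the second, it suffices to show that $F(\widehat w)\le0$.

By translation and scaling, take $\widehat w=0$ and $\kappa=1$, and suppose $F(0)>0$. For each of the triples above, $t=\tr(WMW^{\tran})/k$ then exceeds $kr_k^2=(N-k)/(2k-N)$. Equivalently, $k>N(1+t)/(1+2t)$. Thus $t>0$ and
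\begin{equation}\label{eq:fg}
\frac{N-k}{N}<f(t):=\frac{t}{1+2t},\qquad \frac{Nt}{k}<g(t):=\frac{t(1+2t)}{1+t}.
\end{equation}

Given the triple, let $a$ be a random vector with mean $p$ and second moment matrix $M$. Put $\mu=Wa/k$, $\Lambda=E(\mu\mu^{\tran})$, $\bar p=E(p)$ and $\tau=E(t)$. Then $E(\mu)=0$, $\mathrm{var}(a_i)=\bar p_i(1-\bar p_i)$ and $\tr(\Lambda)=E(t/k)$. By the Cauchy--Schwarz inequality,
\[
\tau=E(k\|\mu\|^2)=\sum_{i=1}^N\mathrm{cov}(a_i,w_i^{\tran}\mu)\le\sum_{i=1}^N(1-\bar p_i)^{1/2}(\bar p_i\,w_i^{\tran}\Lambda w_i)^{1/2}.
\]
Averaging the last constraint in \eqref{eq:feas} gives
\[
\sum_{i=1}^N\bar p_iw_iw_i^{\tran}\le I+E(WMW^{\tran}/k)\le(1+\tau)I.
\]
A second use of the Cauchy--Schwarz inequality, followed by \eqref{eq:fg}, now yields
\[
\tau^2\le E(N-k)\,E(t/k)\,(1+\tau)<Ef(t)\,Eg(t)\,(1+\tau).
\]
Since $f(\tau)g(\tau)=\tau^2/(1+\tau)$, the positive numbers $Ef(t)/f(\tau)$ and $Eg(t)/g(\tau)$ have product greater than one.

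On the other hand, $f(t)=\frac12-\frac1{2(1+2t)}$ and $g(t)=2t-1+\frac1{1+t}$. Subtracting the tangent lines at $\tau$, we find
\[
\frac{Ef(t)}{f(\tau)}+\frac{Eg(t)}{g(\tau)}-2
=E\left[\frac{(t-\tau)^2}{\tau(1+2\tau)}\left\{\frac1{(1+\tau)(1+t)}-\frac2{1+2t}\right\}\right]\le0 .
\]
Two positive numbers whose sum is at most two have product at most one, which is a contradiction.
\hfill$\square$

\begin{remark}\label{Rem:sharp}
No choice of center improves on \eqref{eq:center}. On the line, place $n-m$ points at zero and $m$ points at each of $\pm h$, where $h^2=\kappa n/\{m(n-m)\}$. Omitting either outer group leaves $n$ points with $\lambda=\kappa$, and the two means are $\pm\sqrt\kappa\,r(n,m)$.
\end{remark}

For a data set $Z=\{z_1,\ldots,z_N\}$ in $\R^q$, we now define $\Sw(Z)$ to be the point $\widehat w$ obtained from
\[
w_i=S(z_i)S(z_i)^{\tran}\qquad\text{and}\qquad\kappa=\kappa_N=1+(N/q^2)^{1/4},
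\]
using the Frobenius inner product. This is a weighted SSCM. It is orthogonally equivariant and, since it depends only on the signs, it is distribution-free over the elliptical distributions with a given shape. The quantity $\lambda(Z)$ is the largest eigenvalue of the doubly centered matrix of squared cosines between the observations.

\begin{theorem}\label{Thrm:sscm}
\mbox{}
\begin{itemize}
\item[i)] For any $n$, any $q$ and any data set $X$ with $\lambda(X)\le\kappa_n$, we have $\Sw(X)=\mathcal S_n(X)$ and
\[
b_F(\epsilon_m;X)\le\sqrt{\kappa_{n+m}}\;q\,r(n,m)\qquad\text{for every } m<n .
\]
\item[ii)] Let $X$ be an elliptical sample with $\tr(\Sigma)=q$ and $\|\Sigma\|\le K$, where $K$ is fixed. If $n\to\infty$ and $n/q^2\to0$, then $\kappa_{2n}\to1$, and $\lambda(X)\le\kappa_n$ with probability tending to one, uniformly in $\Sigma$.
\end{itemize}
Hence, under \eqref{eq:regime}, $\Sw$ is consistent and attains the bound of Theorem \ref{Thrm:lower} for $B_F$.
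\end{theorem}

\noindent\emph{Proof:}
Apply Theorem \ref{Thrm:center} to the data set $X$, with $A=X$. The right side of \eqref{eq:center} is zero, and so $\Sw(X)=\mathcal S_n(X)$. Then apply it to $X\cup Y$, again with $A=X$. Since $\kappa_N$ increases with $N$ and $r(n,m)$ increases with $m$, this gives (i), even if some points of $Y$ are discarded. Part (ii) follows from Lemma \ref{Lem:gram}(i), because a sum of outer products is smallest when the points are centered at their mean.
\hfill$\square$

\begin{remark}\label{Rem:comp}
Evaluating \eqref{eq:F} takes at most $N$ semidefinite programs in matrices of order at most $N+1$, and these involve the data only through the squared cosines. A weighted SSCM satisfying \eqref{eq:center} up to an additive error $3\zeta$ can be found in time polynomial in $N$, $q$ and $1/\zeta$, as follows. Each triple which is feasible at level $\kappa+\zeta$ defines a ball $\{z:d(z;k,M)\le(\kappa+\zeta)r_k^2\}$. By the proof of Theorem \ref{Thrm:center}, these balls have a common point in the convex hull of the $w_i$, a set of diameter at most $\sqrt2$. Start at the SSCM, and solve the programs with tolerance $\zeta$ in the objective and in the level. Whenever they produce a ball whose inequality fails by more than $\zeta$, project onto that ball. Each projection reduces the squared distance to the common point by at least $\zeta^2/8$, and so there are at most $16/\zeta^2$ of them.
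\end{remark}

\begin{remark}\label{Rem:bp}
Since no weight exceeds $2/N$, the good points always receive a total weight of at least $(n-m)/N$. If every $q$ points of $X$ are linearly independent and $n-m>2(q-1)$, it follows that $\Sw(X\cup Y)$ is bounded away from singularity over all $Y$. So $\Sw$ does not break down in the Riemannian metric either, whatever the value of $\lambda(X)$.
\end{remark}

\section{An affine equivariant version}\label{Sec:affine}

To attain \eqref{eq:curve} in the Riemannian metric, and with no restriction on $\Sigma$, each subsample must be examined in its own standardized coordinates. For a data set $Z$ of size $N$, put
\[
\eta=(q/N+N/q^2)^{1/8},\qquad\delta=(3+|\log\eta|)^{-1}.
\]
Let $A\subset Z$ be a subsample for which Tyler's M-estimator $V_A$ exists and is unique. Let $u_i$, $i\in A$, be its standardized signs, and put $U_A(c)=\sum_{i\in A}c_i(u_iu_i^{\tran}-I_q/q)$, so that $U_A(1)=0$. We call $A$ \emph{regular} if $|A|\ge(1/2+\delta)N$ and
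\begin{align}
&\|U_A(c)\|_F^2\le(1+\eta)\|c\|^2&&\text{for all }c\in\R^A,\label{eq:R1}\\
&\|U_A(c)\|_4\le\eta N^{3/4}q^{-1/2}&&\text{for all }c\in[-1,1]^A,\label{eq:R2}\\
&\textstyle\sum_{i\in J}u_iu_i^{\tran}\ge\delta^4(N/q)I_q&&\text{for all }J\subset A\text{ with }|J|\ge\delta N.\label{eq:R3}
\end{align}
If $Z$ itself is regular, or if it has no regular subsample, let $\widehat V(Z)=V_Z$ whenever this exists. Otherwise, let $\widehat V(Z)$ minimize
\begin{equation}\label{eq:Vhat}
\max_{A\text{ regular}}\left\{B_R(V,V_A)^2-q^2r_{|A|}^2\right\}
\end{equation}
over all $V>0$ of determinant one. The minimizer exists and is unique, since the squared Riemannian distance is strongly convex along geodesics \cite{Bhatia:2007}. Regularity is preserved by nonsingular linear transformations of the data, and so $\widehat V$ is an affine equivariant estimator of shape.

\begin{theorem}\label{Thrm:affine}
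Assume \eqref{eq:regime}, and let $X$ be an elliptical sample with any shape $\Sigma>0$. With probability tending to one, $\widehat V(X)$ equals Tyler's M-estimator $V_X$, and
\[
b_R(\epsilon_m;X)\le\{1+o(1)\}\,q\,r(n,m).
\]
Neither the probability nor the $o(1)$ term depends on the elliptical distribution. Hence $\widehat V$ attains the bound of Theorem \ref{Thrm:lower} for $B_R$.
\end{theorem}

\noindent\emph{Proof:}
We consider all $n\le N\le n+m$ together. Put $\sigma=q/\sqrt N$. Let $L$ denote a factor, varying from line to line, of the form $C\delta^{-C}$ with $C$ an absolute constant. Then $\eta$, $\delta$ and $L\sqrt\eta$ all tend to zero.

\smallskip
\emph{Step 1: with probability tending to one, $X$ is regular for all such $N$.}
By invariance, take $x_i\sim N(0,I_q)$. By \eqref{eq:LR}, we have $u_iu_i^{\tran}=\omega_iG\theta_i\theta_i^{\tran}G$, where $G$ is a multiple of $V_X^{-1/2}$, $\omega_i=\|G\theta_i\|^{-2}$, and both $\|G-I_q\|$ and $\max_i|\omega_i-1|$ are $O_P(\eta^4)$. Given $c$, let $\bar c$ be its mean with weights $\omega_i$, and put $c_i'=\omega_i(c_i-\bar c)$. Since $U_X(1)=0$ and $\sum_ic_i'=0$,
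\[
U_X(c)=\{G\,U_0(c')\,G\}^\circ .
\]
Here $\|c'\|\le\{1+O_P(\eta^4)\}\|c\|$ and $\max_i|c_i'|\le\{2+o_P(1)\}\max_i|c_i|$. Lemma \ref{Lem:gram} thus gives \eqref{eq:R1} and \eqref{eq:R2}, with $O_P(\eta^2)$ in place of $\eta$.

By the Vapnik--Chervonenkis inequality, uniformly over unit vectors $e$, at most $\delta n/4+O_P(\sqrt{qn})$ observations have $|e^{\tran}x_i|\le\delta/4$. With probability tending to one this number is below $\delta N/2$, and $\max_i\|x_i\|^2\le2q$. Then $\sum_{i\in J}\theta_i\theta_i^{\tran}\ge\{\delta^3N/(64q)\}I_q$ whenever $|J|\ge\delta N$, which gives \eqref{eq:R3}. Finally, $n\ge(1/2+\delta)N$ eventually, because $\epsilon<1/2$.

The rest of the proof is deterministic. Let $Z$ be any data set of size $N$ which has a regular subsample $A_0$. By equivariance, take $V_{A_0}=I_q$. Put $w_i=S(z_i)S(z_i)^{\tran}$ for all points of $Z$.

\smallskip
\emph{Step 2: all regular subsamples have nearly the same shape.}
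Let $A$ be regular, and let $G$ now be a positive multiple of $V_A^{1/2}$. Then $w_i=\omega_iGu_iu_i^{\tran}G$ for $i\in A$, where $\omega_i=\|Gu_i\|^{-2}$. The set $J=A\cap A_0$ has at least $2\delta N$ points. First scale $G$ so that the $\omega_i$, $i\in J$, have median one. Summing over those $i\in J$ with $\omega_i\ge1$, and using Tyler's equation for $A_0$ and \eqref{eq:R3} for $A$, gives $I_q\ge\delta^4G^2$. Summing over those with $\omega_i\le1$, with the roles of $A$ and $A_0$ exchanged, gives $\delta^4I_q\le G^2$.

Now rescale $G$ so that $G^2=I_q+H_A$ with $\tr(H_A)=0$. The eigenvalues of $G^2$ and the $\omega_i$ then lie in $[\delta^8,\delta^{-8}]$. Summing $w_i$ over all of $J$ and taking traceless parts, we obtain
\[
H_A=\frac{q}{\sum_{i\in J}\omega_i}\left\{U_{A_0}(1_J)-G\,U_A(\omega1_J)\,G\right\}^\circ ,
\]
where products of vectors are taken entrywise. So, by \eqref{eq:R1} and \eqref{eq:R2},
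\begin{equation}\label{eq:H}
L^{-1}I_q\le I_q+H_A\le LI_q,\qquad\|H_A\|_F\le L\sigma,\qquad\|H_A\|_4\le L\eta\sqrt\sigma .
\end{equation}

\smallskip
\emph{Step 3: passing to common coordinates.}
For $c\in\R^A$, define
\begin{align*}
R(c)&=\sum_{i\in A}c_i(w_i-G^2/q)-U_A(c)\\
&=\{G\,U_A(c)\,G-U_A(c)\}+G\,U_A(c\omega-c)\,G+\frac1q\sum_{i\in A}c_i(\omega_i-1)\,G^2 .
\end{align*}
Since $\omega_i^{-1}-1=\langle u_iu_i^{\tran}-I_q/q,H_A\rangle$, the adjoint form of \eqref{eq:R1} gives $\|\omega-1\|\le L\sigma$. For $c\in[-1,1]^A$, the three terms above therefore have Frobenius norms at most
\[
L\|H_A\|_4\|U_A(c)\|_4\le L\eta^2\sqrt N,\qquad L\sigma\qquad\text{and}\qquad L\sqrt q
\]
respectively. Hence $\|R(c)\|_F\le L\eta\sqrt N$ on the cube.

The Pietsch factorization theorem, see Theorem 2.2 of \cite{Tropp:2009}, states that if a linear map into a Euclidean space is bounded by $\rho$ on the cube, then there are $d_i\ge0$ with $\sum_id_i=1$ such that its squared norm at any $c$ is at most $(\pi/2)\rho^2\sum_id_ic_i^2$. Apply this to $R$, and let $A'$ be obtained from $A$ by deleting the points with $d_i>1/(\eta N)$. At most $\eta N$ points are deleted, and $\|R(c)\|_F\le L\sqrt\eta\,\|c\|$ for all $c$ supported on $A'$. Combining this with \eqref{eq:R1} and the identity $U_A(1_{A'})=-U_A(1_{A\setminus A'})$ gives
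\begin{equation}\label{eq:Aprime}
\lambda(A')\le1+L\sqrt\eta,\qquad\|q\bar w_{A'}-I_q-H_A\|_F\le L\sqrt\eta\,\sigma .
\end{equation}

\smallskip
\emph{Step 4: a common center.}
Apply Theorem \ref{Thrm:center} to $w_1,\ldots,w_N$ at the level $\kappa=1+L\sqrt\eta$ of \eqref{eq:Aprime}, which is the same for all regular $A$. Eventually $|A'|\ge(1+\delta)N/2$, and so $r_{|A'|}\le r_{|A|}+L\sqrt{\eta/N}$. The matrix $H=q\widehat w-I_q$ thus satisfies
\[
\|H-H_A\|_F\le q\,r_{|A|}+L\sqrt\eta\,\sigma\qquad\text{for every regular }A.
\]
These inequalities persist when $H$ is replaced by its projection onto the convex hull of the $H_A$. After this replacement, every matrix $H_t=(1-t)H+tH_A$, $0\le t\le1$, satisfies the bounds in \eqref{eq:H}.

The Riemannian distance is at most the length of the straight segment, and it does not increase when the endpoints are scaled to have determinant one. Hence, with $V_*=I_q+H$,
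\begin{align*}
B_R(V_*,V_A)&\le\int_0^1\|(I_q+H_t)^{-1/2}(H_A-H)(I_q+H_t)^{-1/2}\|_F\,dt\\
&\le\|H_A-H\|_F+L\max_t\|H_t\|_4^2\ \le\ q\,r_{|A|}+L\sqrt\eta\,\sigma .
\end{align*}
Since $q\,r_{|A|}\le L\sigma$, the minimum of \eqref{eq:Vhat} is at most $L\sqrt\eta\,\sigma^2$. If $Z$ itself is regular, then $r_N=0$ shows that $B_R(V_*,V_Z)\le L\sqrt\eta\,\sigma$. In either case,
\[
B_R\{\widehat V(Z),V_A\}^2\le q^2r_{|A|}^2+L\sqrt\eta\,\sigma^2\qquad\text{for every regular }A.
\]
On the event of Step 1 we have $\widehat V(X)=V_X$, and we may take $Z=X\cup Y$ and $A=X$ for any $Y$. The theorem follows, since $q\,r(n,m)$ is of exact order $\sigma$.
\hfill$\square$

\section{Concluding Remarks}\label{Sec:conclude}

Within the range \eqref{eq:regime}, tuning for maximum bias involves no first-order trade-off. Tyler's M-estimator and the SSCM can be left as they are on typical uncontaminated samples and still be given the optimal curve \eqref{eq:curve}. Accepting a less efficient estimator does not lower the curve, and a penalty can lower it only by destroying consistency. What limits the SSCM and its hybrids is that an observation is down-weighted according to a single Euclidean or Mahalanobis distance, so that outliers which point in one direction reinforce each other. The weights of section \ref{Sec:weighted} use the angles between observations to prevent this.

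We have treated a known center and contamination by addition only. The upper bound in Theorem \ref{Thrm:sscm} remains valid when $q$ is comparable to $n$ or larger, but we have not shown that its constant is optimal there. Nor have we determined the constant when $n$ is of order $q^2$ or larger. Finally, the definition of $\widehat V$ involves all large subsamples. Whether the curve \eqref{eq:curve} can be attained in the Riemannian metric in polynomial time remains open.

\end{document}
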